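# Single Sourcing in the ELS Model for Perishable Inventory with Backlogging: Strong NP-hardness and a 1+Θ(1/k) Bound for k Overlapping Lots

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Xu and Zhang approximate an Economic Lot-sizing (ELS) problem with perishable inventory, backlogging and economies of scale costs by its single-sourcing version, in which each demand is met from one production period. They state that this version is polynomially solvable. We prove that it is strongly NP-hard, even with no deterioration, a stationary minimum-charge production cost, and stationary linear holding and backlog costs. The difficulty is that an optimal plan may have to draw on many lots at once. Under the age-ordering assumptions of their model, the best plan with at most $k$ lots in use at a time costs $1+\Theta(1/k)$ times the single-sourcing optimum in the worst case. This bound leads to a polynomial time approximation scheme for the single-sourcing problem under the same assumptions. No fully polynomial scheme exists unless P = NP.

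**Keywords** Economic lot-sizing problem; Perishable inventory; Backlogging; Single sourcing; Lower bound.

## 1 Introduction

In the ELS model of Wagner and Whitin [1], some optimal plan lets each lot serve a block of consecutive demands. Hsu [3, 4] used this structure to solve models with perishable inventory and concave costs. It is lost when costs have economies of scale but are not concave. For modified all-unit discounts, Chan et al. [2] showed that imposing it raises the cost by a factor of at most $4/3$. For perishable inventory and general economies of scale costs, Chu et al. [5] obtained the factor $(4\sqrt2+5)/7\approx1.52$ for such consecutive-cover plans.

Bai, Xu and Zhang [6] give the same factor for the problem with backlogging, which they call *BP*. Their approximate solution is an optimum of a second problem, *SBP*, whose only additional constraint is that each demand is met entirely from one production period. They state that the dynamic program of [4] solves *SBP* in polynomial time. However, *SBP* does not require the demands served by a lot to be consecutive. We ask how much this freedom is worth and how well *SBP* can really be solved.

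Call a lot *active* from the first demand it serves to the last. The *width* of a plan is the largest number of lots active in one period, so consecutive-cover plans have width one. Let $\rho_k$ be the worst case ratio of the best plan of width at most $k$ to the optimum of *SBP*. In this paper we prove the following for the model of [6], including its Assumptions 1 and 2.

* For $k\ge7$,
$$1+\frac1{54k+4}\ \le\ \rho_k\ \le\ 1+\frac{16}{k-6}.$$
The lower bound holds for every $k\ge1$, and moreover $\rho_1\ge4/3$ (Theorems 1 and 2).
* *SBP* is strongly NP-hard, already with stationary costs and no deterioration. Unless P = NP, it has no fully polynomial time approximation scheme (Theorem 3).
* If the costs can be evaluated in polynomial time, *SBP* has a polynomial time approximation scheme (Theorem 4).

Thus the factor $1.52$ that consecutive-cover plans guarantee for *SBP* can be lowered to any fixed $1+\varepsilon$, but not in time polynomial in $1/\varepsilon$ unless P = NP. All our ratios are measured against the optimum of *SBP*. They do not conflict with the ratio in [5, 6], which is measured against plans that may split demands.

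The closest hardness results that we know concern limited storage. Jaruphongsa et al. [7] proved NP-hardness of a two-level problem without demand splitting, and Phouratsamay et al. [8] proved strong NP-hardness for one level with inventory bounds. Our instances have no capacities, so the costs alone must keep the lots from merging. When splitting is allowed and nothing perishes, lot-sizing with monotone costs has a fully polynomial scheme [9], and our hard instances can even be solved exactly in polynomial time [10].

Three of our tools are known: pricing a shifted demand at average cost [2, 5, 6], reduction from 3-Partition [11], and geometric rounding of the states of a dynamic program (see [12]). We use no theorem of [5] or [6].

## 2 Formulation and optimality properties

### 2.1 Notation and formulation

There are $n$ periods, with the following data.

$d_t$ = demand in period $t$. We write $D=\{t:d_t>0\}\neq\emptyset$ and $d_{\min}=\min_{t\in D}d_t$;

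$\alpha_{il}\in[0,1]$ = fraction of the stock made in period $i$ that is lost in period $l\ge i$;

$C_i(x)$ = cost of making $x$ units in period $i$;

$H_{il}(y)$ = cost in period $l\ge i$ of holding $y$ units made in period $i$;

$B_{tl}(y)$ = cost in period $l\ge t$ of leaving $y$ units of demand $t$ unfilled.

Each cost function $F$ is an *economies of scale function*: $F(0)=0$, $F$ is nondecreasing, and $\overline F(x)=F(x)/x$ is nonincreasing for $x>0$. Such a function is subadditive and satisfies

$$F(x+y)\le F(x)+y\overline F(x),\qquad F(\lambda x)\le\lambda F(x)\qquad(x>0,\ y\ge0,\ \lambda\ge1).\tag{1}$$

Older stock and older backlog are assumed to be worse than younger ones.

**Assumption 1.** $\alpha_{il}\ge\alpha_{jl}$ for $i<j\le l$.

**Assumption 2.** $H_{il}(y+\Delta)-H_{il}(y)\ge H_{jl}(x+\Delta)-H_{jl}(x)$ for $i<j\le l$ and $x,y,\Delta\ge0$, and likewise for $B$.

In [6], Assumption 2 is also imposed for $i=j$, which makes $H$ and $B$ linear. Our upper bounds do not need that case and our examples satisfy it, so all results hold under either reading.

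Assumption 2 implies

$$H_{il}(y+\Delta)-H_{il}(y)\ge\Delta\,\overline H_{jl}(z)\qquad(i<j\le l,\ y,\Delta\ge0,\ z>0),\tag{2}$$

and likewise for $B$. To see this, cut $\Delta$ into equal pieces of length $\Delta'\le z$. Each piece raises $H_{il}$ by at least $H_{jl}(\Delta')\ge\Delta'\overline H_{jl}(z)$.

For $l\ge i$ let $A^i_{lt}=\prod_{r=l}^{t-1}(1-\alpha_{ir})^{-1}$. Empty products are $1$ and empty sums are $0$. Period $i$ can serve demand $t$ if $A^i_{it}<\infty$. If it serves the set $S\subseteq D$, its production and stocks are

$$x_i(S)=\sum_{t\in S}d_tA^i_{it},\qquad I_{il}(S)=\sum_{t\in S,\ t>l}d_tA^i_{lt}.$$

With the backlog penalty $L_{it}=\sum_{l=t}^{i-1}B_{tl}(d_t)$, its cost is

$$F_i(S)=C_i(x_i(S))+\sum_{l\ge i}H_{il}(I_{il}(S))+\sum_{t\in S}L_{it}.$$

A *plan* $\sigma$ assigns each $t\in D$ to a period $\sigma(t)$ that can serve it. The problem is

$$(SBP)\qquad V^*=\min_\sigma V(\sigma),\qquad V(\sigma)=\sum_{i=1}^nF_i(\sigma^{-1}(i)).$$

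The periods in $\sigma(D)$ are the *lots* of $\sigma$. A lot is active in period $t$ if it serves some demand $\tau\le t$ and some demand $\tau'\ge t$. The number $\rho_k$ is the least $\rho$ such that every instance has a plan of width at most $k$ and cost at most $\rho V^*$.

### 2.2 Optimality properties

In this subsection we suppose that

$$\alpha_{il}<1\ \text{ for all } i\le l,\qquad C_i(x)>0\ \text{ for all } i \text{ and } x>0.\tag{3}$$

The proof of Theorem 1 removes both conditions.

Fix an optimal plan $\sigma$ with as few lots as possible. Let $O$ be its set of lots, and suppose $|O|\ge2$. For $i\in O$ put $S_i=\sigma^{-1}(i)$ and $K_i=F_i(S_i)$. Define the rates

$$c_i=\overline C_i(x_i(S_i)),\qquad h_{il}=\overline H_{il}\big(\max\{I_{il}(S_i),d_{\min}\}\big),\qquad \beta_{tl}=\overline B_{tl}\big(\max\{d_t,d_{\min}\}\big).$$

By (2) with $y=0$, both $h_{il}$ and $\beta_{tl}$ are nonincreasing in their first index. The *price* of lot $i$ in period $t$ is

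$$\pi_{it}=c_iA^i_{it}+\sum_{l=i}^{t-1}h_{il}A^i_{lt}+\sum_{l=t}^{i-1}\beta_{tl}.$$

Its three terms are the production, holding and backlog parts. We have

$$K_i=\sum_{t\in S_i}d_t\pi_{it},\qquad\qquad \pi_{i,t+1}=\frac{\pi_{it}+h_{it}}{1-\alpha_{it}}\quad(t\ge i).\tag{4}$$

Let $Q^+_{it}$ be the price without its backlog part, and let $Q^-_{it}$ be the price without its holding part. Both are positive. Note that $Q^+_{it}=\pi_{it}$ for $t\ge i$ and $Q^-_{it}=\pi_{it}$ for $t\le i$.

Removing a demand from a lot may save no production cost, but some other savings are certain. Let $\underline h_{il}=\max\{h_{jl}:j\in O,\ i<j\le l\}$, or $0$ if there is no such $j$. Define the *refund*

$$\kappa_{it}=\sum_{l=i}^{t-1}\underline h_{il}A^i_{lt}+\sum_{l=t}^{i-1}\beta_{tl}.$$

It is at least the backlog part of the price of any earlier lot. By Assumption 1, it is also at least the holding part of the price of any later lot. So for $a,i\in O$,

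$$\pi_{at}-\kappa_{it}\le Q^+_{at}\quad(a<i),\qquad\qquad \pi_{at}-\kappa_{it}\le Q^-_{at}\quad(a>i).\tag{5}$$

**Property 1.** *For $i\in O$, $R\subseteq S_i$ and $T\subseteq D\setminus S_i$,*
$$F_i\big((S_i\setminus R)\cup T\big)\le K_i+\sum_{t\in T}d_t\pi_{it}-\sum_{t\in R}d_t\kappa_{it}.$$

**Proof.** First add $T$. By (1), each additional unit produced costs at most $c_i$. If $I_{il}(S_i)>0$, then $I_{il}(S_i)\ge d_{\min}$, and by (1) each additional unit held in period $l$ costs at most $h_{il}$. If $I_{il}(S_i)=0$, the new stock is zero or at least $d_{\min}$, so the same bound holds. Backlog penalties are additive over demands. Hence the cost rises by at most $\sum_{t\in T}d_t\pi_{it}$.

Now remove $R$. The production cost does not rise, and the backlog penalties of $R$ disappear. By (2), each unit of stock removed in period $l$ saves at least $\underline h_{il}$. ∎

The next property shows that a price gap between two lots persists in one direction of time.

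**Property 2.** *Let $a,b\in O$ and $\gamma\ge0$, and suppose $\pi_{bs}\ge(1+\gamma)\pi_{as}$ in some period $s$.*

*(i) If $b>a$, then $\pi_{bt}-\pi_{at}\ge\gamma Q^+_{at}$ for all $t\le s$.*

*(ii) If $b<a$, then $\pi_{bt}-\pi_{at}\ge\gamma Q^-_{at}$ for all $t\ge s$.*

**Proof.** Both inequalities hold at $t=s$, and we proceed by induction. We use the identity

$$\pi_{it}-\pi_{i,t+1}=\beta_{tt}+\sum_{l=t+1}^{i-1}(\beta_{tl}-\beta_{t+1,l})\qquad(t<i),\tag{6}$$

in which every term on the right is nonnegative.

(i) Assume the inequality at $t+1$.

*Case 1: $t\ge b$.* By (4) and Assumption 1,
$$\pi_{bt}+h_{bt}=(1-\alpha_{bt})\pi_{b,t+1}\ge(1+\gamma)(1-\alpha_{at})\pi_{a,t+1}=(1+\gamma)(\pi_{at}+h_{at}).$$
Since $h_{bt}\le h_{at}$, we get $\pi_{bt}\ge(1+\gamma)\pi_{at}$.

*Case 2: $a\le t<b$.* By (6) and (4), $\pi_{bt}\ge\pi_{b,t+1}\ge(1+\gamma)\pi_{a,t+1}\ge(1+\gamma)\pi_{at}$.

*Case 3: $t<a$.* Here $Q^+_{at}=Q^+_{a,t+1}=c_a$, and
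$$\pi_{bt}-\pi_{at}=c_b-c_a+\sum_{l=a}^{b-1}\beta_{tl}\ge\pi_{b,t+1}-\pi_{a,t+1}.$$

(ii) Assume the inequality at $t$.

*Case 1: $t<a$.* Put $\Delta=\pi_{at}-\pi_{a,t+1}\ge0$. Then $\pi_{bt}-\pi_{b,t+1}\le\Delta$, by (6) if $t<b$ and by (4) if $t\ge b$. Hence
$$\pi_{b,t+1}\ge(1+\gamma)\pi_{at}-\Delta\ge(1+\gamma)\pi_{a,t+1}.$$

*Case 2: $t\ge a$.* Since $h_{bt}\ge h_{at}$ and $\alpha_{bt}\ge\alpha_{at}$, (4) gives
$$\pi_{b,t+1}-\pi_{a,t+1}\ge\frac{\pi_{bt}-\pi_{at}}{1-\alpha_{at}}\ge\frac{\gamma Q^-_{at}}{1-\alpha_{at}}=\gamma Q^-_{a,t+1}.\qquad∎$$

Let $p_t=\min_{i\in O}\pi_{it}$, and let $\varphi(t)$ be the earliest lot attaining this minimum. The *regret* of $t\in D$ is $r_t=\pi_{\sigma(t),t}-p_t$. For $i\in O$ define $\gamma_i$ and $g_i$ by

$$1+\gamma_i=\max_{t\in S_i}\ \frac{\min_{j\in O\setminus\{i\}}\pi_{jt}}{\pi_{it}},\qquad g_i=\min\{\gamma_i,1\},$$

and let $s_i\in S_i$ attain the maximum. Thus $\gamma_i$ is the largest relative advantage of lot $i$ over all other lots on one of its own demands.

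**Property 3.** *The following hold for all $i,a\in O$ and all periods $t$.*

*(i) $g_i>0$ and $\sum_{\tau\in S_i}d_\tau r_\tau\le g_iK_i$.*

*(ii) $\varphi$ is nondecreasing.*

*(iii) If $a>\varphi(t)$ then $s_a>t$, and if $a<\varphi(t)$ then $s_a<t$.*

*(iv) The price $\pi_{at}$ does not decrease as $a$ moves away from $\varphi(t)$ in either direction.*

**Proof.** (i) Move each demand of lot $i$ to its cheapest other lot. The new plan has fewer lots, so it costs strictly more than $\sigma$. By Property 1,
$$0<\sum_{\tau\in S_i}d_\tau\Big(\min_{j\in O\setminus\{i\}}\pi_{j\tau}-\pi_{i\tau}\Big).$$
Some term is positive, so $\gamma_i>0$. A term with $r_\tau>0$ equals $-d_\tau r_\tau$, and every other term is at most $\gamma_id_\tau\pi_{i\tau}$. Thus $\sum_{\tau\in S_i}d_\tau r_\tau\le\gamma_iK_i$. This sum is also at most $K_i$, because $r_\tau\le\pi_{i\tau}$.

(ii) A lot $b<\varphi(t)$ is strictly dearer than $\varphi(t)$ in period $t$. By Property 2(ii), it remains strictly dearer than that lot in all later periods.

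(iii) Suppose $a>\varphi(t)$ and $s_a\le t$. Property 2(ii), with $b=\varphi(t)$, $s=s_a$ and $\gamma=\gamma_a$, gives $p_t>\pi_{at}$, which is impossible. The other statement follows in the same way from Property 2(i).

(iv) If $\varphi(t)<a<b$, then $s_a>t$ by (iii), and Property 2(i) gives $\pi_{bt}\ge\pi_{at}$. If $b<a<\varphi(t)$, use Property 2(ii). The case $a=\varphi(t)$ is immediate. ∎

## 3 Worst case analysis of plans of bounded width

### 3.1 The upper bound

We keep the setting of Section 2.2. Fix an integer $m\ge1$ and put $\delta=1/m$. Call a lot $i$ *good* for $t\in D$ if $\pi_{it}\le(1+\delta)p_t$. By Property 3(iv), the good lots for $t$ form an interval of $O$ that contains $\varphi(t)$.

The following procedure turns $\sigma$ into a plan $\widehat\sigma$ of small width. It is used only in the analysis.

**Thinning procedure**

**Step 0.** Choose an inclusion-minimal set $U\subseteq O$ that contains a good lot for every $t\in D$. Let $\psi(t)$ be a good lot for $t$ in $U$ that is nearest to $\varphi(t)$.

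**Step 1.** For $t\in D$ put $y_t=p_t-\kappa_{\sigma(t),t}$. Call $t$ *pinned* if $\sigma(t)\in U$ and $\delta r_t<g_{\sigma(t)}y_t$.

**Step 2.** Set $\widehat\sigma(t)=\sigma(t)$ if $t$ is pinned, and $\widehat\sigma(t)=\psi(t)$ otherwise.

No member of $U$ lies strictly between $\varphi(t)$ and $\psi(t)$. By minimality, each $u\in U$ has a *private demand*, for which it is the only good lot in $U$.

**Lemma 1.** $V(\widehat\sigma)\le(1+2\delta)V^*$.

**Proof.** The lots outside $U$ become empty. Apply Property 1 to each lot in $U$, and charge the change in cost to the demands that move. A demand $t$ leaving a lot $i\notin U$ is charged
$$d_t(\pi_{\psi(t),t}-\pi_{it})\le\delta d_tp_t.$$
A demand $t$ leaving a lot $i\in U$ is not pinned, so it is charged
$$d_t(\pi_{\psi(t),t}-\kappa_{it})\le d_t(\delta p_t+y_t)\le\delta d_tp_t+\delta d_tr_t/g_i.$$
By (4) and Property 3(i), the charges total at most $\delta\sum_td_tp_t+\delta\sum_iK_i\le2\delta V^*$. ∎

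**Lemma 2.** *The width of $\widehat\sigma$ is at most $8m-1$.*

**Proof.** Fix a period $t$, and let $u_1<u_2<\cdots$ be the members of $U$ later than $\varphi(t)$. We show that at most $4m-1$ of them are active in period $t$ under $\widehat\sigma$.

Let $i=u_j$ be active, where $j\ge2m+1$. Then $\widehat\sigma(\tau)=i$ for some $\tau\le t$. Since $\varphi(\tau)\le\varphi(t)<u_1<i$, we have $\psi(\tau)\ne i$. So $\tau$ is pinned, $\sigma(\tau)=i$ and $y_\tau>0$. For $a\in O$ with $\varphi(\tau)\le a\le i$, put

$$W_a=\frac{\pi_{a\tau}-\kappa_{i\tau}}{y_\tau}=1+\frac{\pi_{a\tau}-p_\tau}{y_\tau}.$$

These numbers are at least $1$, and they are nondecreasing in $a$ by Property 3(iv). Because $\tau$ is pinned,

$$W_i<1+g_i/\delta.\tag{7}$$

By (5), $y_\tau W_a\le Q^+_{a\tau}$ for $a<i$. So for $\varphi(\tau)\le a<b\le i$ and $\gamma\ge0$, Property 2(i) gives

$$\pi_{bs}\ge(1+\gamma)\pi_{as}\ \text{ for some } s\ge\tau\quad\Longrightarrow\quad W_b\ge(1+\gamma)W_a.\tag{8}$$

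We apply (8) in two ways.

First, let $1\le e\le j-2$. Let $w$ be a private demand of $u_{e+1}$ and put $a=\varphi(w)$. The good lots for $w$ form an interval that contains $a$ and $u_{e+1}$ but neither $u_e$ nor $u_{e+2}$. Hence $u_e<a<u_{e+2}$. In particular $\varphi(w)>\varphi(\tau)$, so $w>\tau$. Since $\pi_{u_{e+2},w}>(1+\delta)\pi_{aw}$, (8) yields
$$W_{u_{e+2}}\ge(1+\delta)W_a\ge(1+\delta)W_{u_e}.$$
Taking $e=1,3,\dots,2m-1$, we obtain

$$W_{u_{2m+1}}\ge(1+1/m)^m\ge2.\tag{9}$$

Second, if $a>\varphi(\tau)$, then $s_a>\tau$ by Property 3(iii). So (8) yields

$$W_b\ge(1+g_a)W_a\qquad(\varphi(\tau)<a<b\le i).\tag{10}$$

Now let $v_1<\dots<v_J$ be the lots among $u_{2m+1},u_{2m+2},\dots$ that are active in period $t$. Define
$$Z_1=2,\qquad Z_{e+1}=(1+g_{v_e})Z_e\quad(1\le e\le J).$$
These numbers do not depend on $\tau$. Apply the argument above to $i=v_e$, with its own demand $\tau$. By (9), (10) and monotonicity, $W_i\ge Z_e$. Then (7) gives $g_{v_e}>\delta(Z_e-1)\ge\delta Z_e/2$. Since $g_{v_e}\le1$,

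$$\frac1{Z_e}-\frac1{Z_{e+1}}=\frac{g_{v_e}}{(1+g_{v_e})Z_e}>\frac\delta4 .$$

Summing over $e$ gives $J\delta/4<1/2$, that is, $J\le2m-1$. Together with $u_1,\dots,u_{2m}$, at most $4m-1$ lots later than $\varphi(t)$ are active.

The same argument applies to the lots earlier than $\varphi(t)$, with the orders of lots and of periods reversed. One takes $\tau\ge t$ and uses $Q^-$, the second inequality of (5), and Property 2(ii). Counting $\varphi(t)$ itself, at most $2(4m-1)+1$ lots are active. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $m\ge1$, each instance of SBP has a plan of width at most $8m-1$ and cost at most $(1+2/m)V^*$. Hence $\rho_k\le1+16/(k-6)$ for $k\ge7$.*

**Proof.** Suppose first that (3) holds. If an optimal plan has one lot, its width is one. Otherwise Lemmas 1 and 2 apply.

Next suppose only that all $\alpha_{il}<1$. Add $\theta x$ to every $C_i(x)$, so that (3) holds, and let $\theta\downarrow0$. There are finitely many plans, so one plan of width at most $8m-1$ satisfies the cost bound along a sequence of values of $\theta$ tending to zero. It then satisfies the bound at $\theta=0$.

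Finally, suppose that some $\alpha_{il}=1$. Replace each such rate by the largest rate below $1$ in the instance, or by $0$ if there is none. Add $My$ to the corresponding $H_{il}(y)$, where $Md_{\min}>3V^*$. For each $l$, the affected indices $i$ form an initial segment, so Assumptions 1 and 2 still hold. The original plans keep their costs, and every newly feasible plan costs more than $3V^*$. So the optimum is unchanged, and the plan obtained for the modified instance is a plan of the original one.

For the last statement, take $m=\lfloor(k+1)/8\rfloor\ge(k-6)/8$. ∎

### 3.2 The lower bound

The order $1/k$ cannot be improved, even on very simple instances. A *minimum-charge instance* has no deterioration, and there are constants $\Lambda,\eta>0$ such that in all periods

$$C_i(x)=\max\{x,\Lambda\}\quad(x>0),\qquad H_{il}(y)=B_{tl}(y)=\eta y.$$

These are economies of scale functions, and Assumptions 1 and 2 hold. If $x_i$ is the size of lot $i$, the cost of any plan is

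$$V(\sigma)=\sum_td_t+\sum_{i\in\sigma(D)}\max\{\Lambda-x_i,0\}+\eta\sum_{t\in D}d_t\,|t-\sigma(t)|.\tag{11}$$

We call the second term the *waste* and the third the *timing cost*.

**Theorem 2.** *For every $k\ge1$, there is a minimum-charge instance with $6k$ periods in which every plan of width at most $k$ costs at least $\big(1+\frac1{54k+4}\big)V^*$. Over general instances, $\rho_1\ge4/3$.*

**Proof.** Put $\mu=3k$, $q=18k$, $\Lambda=q+1$ and $\eta=2/q$. Periods $1,\dots,\mu$ each have a *large* demand $q$, and periods $\mu+1,\dots,2\mu$ each have demand $1$.

Let lot $i$ serve demands $i$ and $\mu+i$, for $i=1,\dots,\mu$. This plan has no waste, so
$$V^*\le\mu(q+1)+\eta\mu^2=54k^2+4k.$$

Now take a plan of width at most $k$, and let $\nu$ be the number of large demands served outside their own period. Their timing cost is at least $\nu q\eta=2\nu$. At least $\mu-2\nu$ of the periods $1,\dots,\mu$ serve their own large demand and no other large demand. If such a lot also serves a unit demand, it is active in period $\mu$, so at most $k$ of them do. Each of the others has waste $1$. By (11), the plan costs at least
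$$\mu(q+1)+(\mu-2\nu-k)+2\nu=54k^2+5k.$$
This proves the first statement.

For the second, take four periods with demands $(\theta,2,1,\theta)$, where $0<\theta\le1$. For $x>0$ let
$$C_1(x)=\max\{x,1\},\qquad C_2(x)=\max\{x,2\},\qquad C_3(x)=C_4(x)=\max\{x,5\}.$$
Holding is free, and $B_{tl}(y)=5y/\theta$. The only nonzero loss rate is $\alpha_{13}=1$. Assumptions 1 and 2 hold.

Serving $\{1,3\}$ from lot 1 and $\{2,4\}$ from lot 2 costs $3+2\theta$. Any plan that costs less than $5$ uses only lots 1 and 2, serves demand 1 from lot 1, and serves demand 4 from lot 2. If it has width one, lot 1 serves $\{1\}$, $\{1,2\}$ or $\{1,2,3\}$. These choices cost $4+\theta$, $4+\theta$ and $5+\theta$. Hence $\rho_1\ge(4+\theta)/(3+2\theta)$, and we let $\theta\downarrow0$. ∎

Theorems 1 and 2 together give $\rho_k=1+\Theta(1/k)$. In particular, no method that searches only among plans of a fixed width solves *SBP* exactly.

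## 4 Complexity analysis

### 4.1 Strong NP-hardness

**Theorem 3.** *SBP is strongly NP-hard on minimum-charge instances. Unless P = NP, it has no fully polynomial time approximation scheme on these instances. Both statements remain true if backlogging is forbidden.*

**Proof.** An instance of 3-Partition consists of positive integers $z$ and $z_1,\dots,z_{3\mu}$ with $z/4<z_j<z/2$ and $\sum_jz_j=\mu z$. Deciding whether the $z_j$ can be divided into $\mu$ groups, each of sum $z$, is strongly NP-complete [11].

Put $q=8\mu^2z$, $\Lambda=q+z$ and $\eta=1/q$. Periods $1,\dots,\mu$ each have a large demand $q$. Period $\mu+j$ has the small demand $z_j$, for $j=1,\dots,3\mu$. The total demand is $\mu\Lambda$.

Suppose a partition exists. Let lot $i\le\mu$ serve its own large demand and the $i$th group. There is no waste and no backlog, and the timing cost is at most $\eta\cdot\mu z\cdot4\mu=1/2$. So $V^*\le\mu\Lambda+1/2$.

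Conversely, suppose a plan costs less than $\mu\Lambda+1$. A large demand served outside its own period would have timing cost at least $\eta q=1$. So each period $i\le\mu$ is a lot that serves exactly one large demand. The waste is an integer below $1$, hence zero. Each of these $\mu$ lots therefore serves small demands of total size at least $z$. The small demands sum to $\mu z$, so these lots give a partition.

After all costs are multiplied by $q$, the data are integers bounded by a polynomial in $\mu$ and $z$. This proves strong NP-hardness. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(2\mu\Lambda+2)$ separates the two cases, which excludes a fully polynomial scheme. Neither direction needs backlogging to be available. ∎

On minimum-charge instances, *BP* is a lot-sizing problem with backlogging and a piecewise concave production cost with one time-invariant breakpoint. Koca et al. [10] solve such problems in polynomial time. On this class, replacing *BP* by *SBP* therefore turns a polynomial problem into a strongly NP-hard one.

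### 4.2 An approximation scheme

We finally show that Theorem 3 cannot be strengthened to hardness of a fixed ratio above one, unless P = NP. Let the demands and loss rates be rational, and let $N\ge n$ be the input length.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and the cost functions can be evaluated at rational points in polynomial time. For $0<\varepsilon\le1$, a plan of cost at most $(1+\varepsilon)V^*$ can be found in time $(N/\varepsilon)^{O(1/\varepsilon)}$.*

**Proof.** Put $m=\lceil8/\varepsilon\rceil$, $k=8m-1$ and $\lambda=1+1/(mn)$. The *grid* consists of the numbers $d_{\min}\lambda^e$, $e=0,1,\dots$. A *state* is a set of at most $k$ pairs $(i,y)$, with distinct periods $i$ and grid values $y$.

Start from the empty state. For $t=n,n-1,\dots,1$, a transition consists of the following steps.

**Step 1.** For each pair $(i,y)$ with $i\le t$, replace $y$ by $y/(1-\alpha_{it})$ and then pay $H_{it}(y)$. If $\alpha_{it}=1$ for such a pair, the transition is forbidden.

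**Step 2.** If $d_t>0$, choose a period $i$ to serve it and pay $L_{it}$. If the state has a pair $(i,y)$, add $d_t$ to $y$. Otherwise create the pair $(i,d_t)$, provided that at most $k$ pairs result.

**Step 3.** Delete any chosen set of pairs $(i,y)$ with $A^i_{it}<\infty$. For each of them pay
$$C_i(yA^i_{it})+\sum_{l=i}^{t-1}H_{il}(yA^i_{lt}).$$
Round the values of the remaining pairs up to the grid.

By dynamic programming, find a cheapest path that ends in the empty state after period 1. Return the assignment made along it.

Consider one pair from its creation to its deletion, and let $S$ be the set of demands assigned to it. Without rounding, its value after Step 2 of period $t$ would be
$$\sum_{s\in S,\ s\ge t}d_sA^i_{\max\{i,t\},s},$$
and its payments would total exactly $F_i(S)$. Rounding multiplies each argument of a cost function by a factor in $[1,\lambda^n]$. By monotonicity and (1), the payments lie between $F_i(S)$ and $\lambda^nF_i(S)$.

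A pair for the same period may be created more than once. Since $F_i$ is subadditive on disjoint sets, the returned plan still costs no more than its path.

Conversely, a plan of width at most $k$ defines a path: create the pair of each lot at its last demand and delete it at its first. The pairs present after Step 2 are exactly the active lots. By Theorem 1, the returned plan costs at most
$$\lambda^n(1+2/m)V^*\le(1+2/m)^2V^*\le(1+\varepsilon)V^*.$$

No reachable value exceeds $\lambda^nA\sum_td_t$, where $A$ is the largest finite $A^i_{lt}$. So $O(mnN)$ grid values suffice, each of polynomial length. There are $(N/\varepsilon)^{O(k)}$ states per period and at most $n2^k$ transitions per state. Since $k=O(1/\varepsilon)$, the time bound follows. ∎

Theorems 1 and 2 determine the order of $\rho_k-1$ but not its constant. That constant and the exact value of $\rho_1$ remain open.
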